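# Sharp limits for plug-in estimation of Schrödinger bridges

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to logarithmic factors, the worst-case error of estimating the Schrödinger bridge from a known source to an arbitrary target on a $k$-dimensional manifold, given $n$ target samples. The loss is squared total variation on path space. If the source has $p\ge2$ moments, the minimax rate at fixed volatility and stopping time is $n^{-\min\{2p+k,\,4p\}/(2p+2k)}$. This is never parametric, and it is slower than $n^{-1/2}$ when $k>3p$. In particular, the guarantee stated by Pooladian and Niles-Weed for all sources with a finite second moment fails for $k\ge7$, whichever estimator is used. For bounded sources, we find the joint dependence on the sample size, the volatility and the stopping time, and show that a term of order $n^{-1/2}$ is unavoidable over a polynomial range of sample sizes. The Sinkhorn bridge attains all of these rates.

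## 1 Introduction

Generative modeling and trajectory inference both call for a random evolution that carries one distribution to another. The Schrödinger bridge is a standard choice. It is the process closest in relative entropy to Brownian motion with volatility $\varepsilon$ among those with $X_0\sim\mu$ and $X_1\sim\nu$.

When $\nu$ is seen only through $n$ samples, one can replace it by the empirical measure $\nu_n$. Pooladian and Niles-Weed (2024) call the resulting process $\tilde{\mathsf P}$ the *Sinkhorn bridge*, and show that its drift can be computed from one static transport problem. Their Theorem 4.1 compares it with the true bridge $\mathsf P^\star$ up to a time $\tau<1$. For every $\mu$ with a finite second moment and every $\nu$ on a smooth $k$-dimensional submanifold in the unit ball, it states that

$$
\mathbb E\,\mathrm{TV}^2(\tilde{\mathsf P}_{[0,\tau]},\mathsf P^\star_{[0,\tau]})\lesssim \frac{\varepsilon^{-k/2-1}}{\sqrt n}+\frac{\varepsilon^{-k}}{(1-\tau)^{k+2}\,n}. \tag{1}
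$$

They leave open whether the dependence on $\varepsilon$ and $\tau$ is optimal. The bound raises two further questions. Does the source really play no role? And is the term $n^{-1/2}$, which enters through Pinsker's inequality and makes accuracy $\delta$ cost $\delta^{-4}$ samples, an artifact of the proof?

#### Contributions

We answer all three questions, with upper and lower bounds that match up to powers of $\log n$.

First, the tails of the source bring the dimension into the exponent of $n$, even though the source is known and the target is compactly supported. With $p$ moments and fixed $\varepsilon,\tau$, the minimax risk is $n^{-\alpha}$, where

$$
\alpha=\frac{\min\{2p+k,\;4p\}}{2(p+k)}.
$$

Under the hypotheses of (1), that is $p=2$, the exponents are as follows.

| $k$ | 1 | 2 | 3 | 4 | 5 | 6 | $\ge 7$ |
|---|---|---|---|---|---|---|---|
| $\alpha$ | $5/6$ | $3/4$ | $7/10$ | $2/3$ | $4/7$ | $1/2$ | $4/(k+2)$ |

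So the power of $n$ in (1) can be improved for $k\le5$, and (1) is false for $k\ge7$. The counterexample is a single pair $(\mu,\nu)$, so allowing the constant to depend on the measures does not help. The proof of (1) uses results of Groppe and Hundrieser (2024) and Stromme (2023) for bounded costs, and these do not cover unbounded sources.

Second, we find the full rate for bounded sources in every dimension. For $k\ge4$ and $K=\varepsilon^{-k/2}$, it is

$$
1\wedge\Big(\frac{K}{(1-\tau)^{k/2}\,n}+\min\Big\{\sqrt{\frac Kn},\ \frac{K^3}{n}\Big\}\Big).
$$

The powers of $\varepsilon$ and $1-\tau$ in (1) can therefore be at least halved, but $\delta^{-4}$ samples per unit of $K$ are necessary whenever $\delta\ge1/K$.

The main lower bounds come from one construction. Many small imbalances in the target, each too small to detect, are turned into a flow in a single direction. That flow must pass through a long chain, and total variation counts it once per link. With a heavy-tailed source, the flow is generated at one distance from the origin and the chain sits at another, which produces the exponent $\alpha$.

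The upper bounds hold on every compact $C^2$ manifold, with no dependence on the ambient dimension. The lower bounds are proved on one explicit manifold for each $k$.

**Outline.** Section 2 sets up the problem, and Section 3 describes the construction. Section 4 states the theorems and derives them from a few intermediate results, which are proved in the appendices.

#### Notation

Throughout, $\varepsilon\in(0,1]$, $\tau\in[1/2,1)$, and $n$ exceeds a suitable constant. We write $|x|$ for the Euclidean norm, $\|T\|_2=(\mathbb ET^2)^{1/2}$ for a random variable, and $\|m\|_1$ for the total variation norm of a signed measure. The relation $a\lesssim b$ means $a\le Cb$, and $a\lessapprox b$ means $a\le C(\log n)^Cb$. Constants depend on $k$ and on the number of charts in Section 2.3. In Theorem 4.1 and its proof they may also depend on $p,\varepsilon,\tau$.

### 1.1 Related work

**On Schrödinger bridges.** Maeda, Yao and Nitanda (2025) obtain a $1/n$ bound for the Sinkhorn bridge, with a factor of roughly $\varepsilon^{-9k}$. They assume a bounded source and a target with a positive Lipschitz density on a connected manifold. Patarusau, Puchkin and Yakovlev (2026) obtain nearly parametric rates for the terminal marginal, with a Gaussian source and a Gaussian-smoothed target. Both are upper bounds under regularity assumptions that (1) does not make.

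**On entropic optimal transport.** The closest work is that of Leung, Okada and Wong (2026). On $[0,1]^d$ with $d>4$ and small $\varepsilon$, they show that the density of the entropic plan has minimax squared Hellinger risk $1\wedge\sqrt{K/n}$ up to logarithms, where $K=\varepsilon^{-d/2}$. Since $H^2\lesssim\mathrm{TV}\lesssim H$, a Hellinger rate of this size leaves the squared total variation anywhere between $K/n$ and $\sqrt{K/n}$. Their hard instances consist of separate pairs of atoms and lie at the lower end. They also bound the risk for the transport cost by matching moments, following Lepski, Nemirovski and Spokoiny (1999) and Cai and Low (2011); see also Niles-Weed and Rigollet (2022). We use the same statistical device. The network that writes the hard functional into every link of a chain is our addition.

**On the tools for the upper bounds.** Evaluating the population density on the sample is an idea of Rigollet and Stromme (2022) and Stromme (2023). The change of variables of Minty (1962) was applied to entropic transport by Carlier, Pegon and Tamanini (2023). Dyadic matching and decomposition into shells are standard (Fournier and Guillin, 2015; Staudt and Hundrieser, 2023). Our cut argument is a nonlinear version of the fact that the current crossing a level set of an electrical potential is at most the injected current.

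## 2 Background

### 2.1 Entropic optimal transport

Let $\mu$ have a finite second moment and let $\nu$ have compact support. Their *entropic plan* $\pi$ minimizes $\int\frac12|x-y|^2d\pi+\varepsilon\,\mathrm{KL}(\pi\|\mu\otimes\nu)$ over couplings. A coupling is the entropic plan if and only if its density with respect to $\mu\otimes\nu$ has the form

$$
\gamma(x,y)=\exp\big(\langle x,y\rangle/\varepsilon-\varphi(x)-\psi(y)\big)
$$

with real measurable $\varphi,\psi$ (Nutz, 2021, Theorem 4.2). Hence

$$
\gamma(x,y)\,\gamma(x',y')=e^{\langle x-x',\,y-y'\rangle/\varepsilon}\,\gamma(x,y')\,\gamma(x',y). \tag{2}
$$

A *rectangle* is a Borel product set $c=A\times B$. For two rectangles, put

$$
\Lambda(c,c')=\sup\{\langle x-x',y-y'\rangle/\varepsilon:\ (x,y)\in c,\ (x',y')\in c'\}.
$$

### 2.2 The stopped bridge

As in Pooladian and Niles-Weed (2024), the Schrödinger bridge is the mixture of Brownian bridges of volatility $\varepsilon$ whose endpoints have law $\pi$. Given $(X_0,X_\tau)$, the law of the path on $[0,\tau]$ does not depend on $\pi$. Given $(X_0,X_1)$,

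$$
Z:=\frac{X_\tau-(1-\tau)X_0}{\tau}\sim\mathcal N(X_1,s^2I),\qquad s^2=\frac{\varepsilon(1-\tau)}{\tau}\le1.
$$

Let $\mathcal S\pi$ be the law of $(X_0,Z)$. Two such mixtures therefore satisfy

$$
\mathrm{TV}(\mathsf P_{[0,\tau]},\mathsf P'_{[0,\tau]})=\mathrm{TV}(\mathcal S\pi,\mathcal S\pi')\le \mathrm{TV}(\pi,\pi'). \tag{3}
$$

### 2.3 The statistical problem

The target lives on a compact subset $\mathcal M$ of the unit ball of $\mathbb R^d$. We assume that $\mathcal M$ is covered by finitely many injective charts $F:[0,1]^k\to\mathbb R^d$ with $\|DF\|_{\rm op}\le1$ and $DF$ 1-Lipschitz. After subdividing charts, every compact $k$-dimensional $C^2$ submanifold of the ball qualifies.

Let $\mathcal U_p$ be the set of sources with $\int|x|^pd\mu\le1$, and let $\mathcal U_\infty$ be the set of those supported in the unit ball. An estimator $\hat{\mathsf P}$ is any path law computed from $\mu$ and an i.i.d. sample $Y_1,\dots,Y_n\sim\nu$. The minimax risk is

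$$
\mathfrak R_n(\mathcal U,\mathcal M)=\sup_{\mu\in\mathcal U}\ \inf_{\hat{\mathsf P}}\ \sup_{\nu\in\mathcal P(\mathcal M)}\mathbb E\,\mathrm{TV}^2(\hat{\mathsf P}_{[0,\tau]},\mathsf P^\star_{[0,\tau]}).
$$

For the lower bounds we use $\mathcal M_k\subset\mathbb R^{2k+2}$, the union of the unit spheres of two orthogonal $(k+1)$-dimensional subspaces. Our targets avoid a fixed cap of each sphere, so the spheres may be joined by a tube if a connected manifold is wanted.

## 3 Proposed construction: The rectified chain

### 3.1 An ideal network

Think of target atoms as *nodes* $y$ with potentials $v_y$, and of source atoms as *edges*. An edge $(y,y')$ with bias $b$ sends the fraction $\operatorname{expit}(v_{y'}-v_y+b)$ of its mass to $y'$ and the rest to $y$. Here $\operatorname{expit}(t)=1/(1+e^{-t})$.

The network has five positive parameters. The numbers $N$ and $Q$ govern the number of rectifiers and the length of the chain, $w_R$ and $w_C$ are the masses of these two parts, and $J$ is the size of the flow. The parameters are *admissible* if $N,Q\in[1,n]$, $w_R+w_C\le1$, $JQ\ge1/n$, and

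$$
J\le w_R,\qquad nJ^2\le Nw_R,\qquad JQ\le w_C. \tag{4}
$$

Set $V=JQ^2/w_C$. Multiplying $w_R,w_C,J$ by a common factor less than one preserves (4) and leaves $V$ unchanged. Put

$$
N'=\lceil N\log^3n\rceil,\quad Q'=2\lceil Q/2\rceil\le 2Q,\quad m=\frac{w_R}{4N'},\quad \beta=\frac{J}{2w_R}\le\frac12,\quad b=10\log n.
$$

There are chain nodes $z_0,\dots,z_{Q'}$ and rectifier nodes $r_i^\pm$, $1\le i\le N'$. The edges are:

- the chain edges $(z_{i-1},z_i)$, each with mass $w_C/Q'$ and bias $0$;
- for each rectifier node $r$, the edges $(z_0,r)$ and $(r,z_{Q'})$, each with mass $m$ and bias $b$.

The unknown is a vector $\xi\in[-1,1]^{N'}$. Let

$$
\bar\xi=\frac1{N'}\sum_i|\xi_i|,\qquad \Phi=m\beta\sum_i|\xi_i|=\frac{J\bar\xi}{8},\qquad \theta=\frac{Q'\Phi}{w_C}\le\frac14.
$$

Define $\lambda$ by $\operatorname{expit}(\lambda)=\frac12+\theta$, and set $v_{z_i}=i\lambda$. Then $0\le\lambda\le6\theta\le3/2$ and $Q'\lambda\le3V$.

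For $r=r_i^\pm$, the edge $(r,z_{Q'})$ sends the fraction $p_1=\operatorname{expit}(v_r-Q'\lambda-b)$ to $r$. The edge $(z_0,r)$ sends the fraction $p_2=\operatorname{expit}(-v_r-b)$ to $z_0$. Let $v_r$ be the unique solution of

$$
p_1-p_2=\pm\beta\xi_i.
$$

It lies in $[-b-2,\,Q'\lambda+b+2]$, so all potentials satisfy $|v_y|\le\bar v:=3V+b+2$. Since $p_1p_2\le e^{-2b}$, the fractions $p_1$ and $p_2$ are within $n^{-10}$ of the positive and negative parts of $\pm\beta\xi_i$.

The *ideal plan* uses these positive and negative parts exactly. Under it, the nodes receive the following masses:

$$
\begin{aligned}
r_i^\pm&:\quad m(1\pm\beta\xi_i),\\
z_0&:\quad \Phi+(\tfrac12-\theta)w_C/Q'=w_C/(2Q'),\\
z_i&:\quad w_C/Q'\qquad(0<i<Q'),\\
z_{Q'}&:\quad 2N'm-\Phi+(\tfrac12+\theta)w_C/Q'=w_R/2+w_C/(2Q').
\end{aligned} \tag{5}
$$

The masses of the chain nodes do not depend on $\xi$, yet each of the $Q'$ chain edges shifts mass $\Phi$ between its endpoints. The only way to learn $\Phi$ is to estimate $\sum_i|\xi_i|$ from the rectifier nodes.

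### 3.2 From the network to a bridge

For a source $\mu$ and a finite, countably supported measure $\omega$ on $\mathcal M_k$, define

$$
\pi^{\mu,\omega}(dx,dy)=\mu(dx)\,\frac{e^{\langle x,y\rangle/\varepsilon}\,\omega(dy)}{\int e^{\langle x,y'\rangle/\varepsilon}\,\omega(dy')}.
$$

By Section 2.1, this is exactly the entropic plan between $\mu$ and its own second marginal. A *site* is a pair of caps of radius $1/\log n$, one on each sphere. The next result places the network at a site. It allows a background $(\mu_0,\omega_0)$, so that we can later superpose infinitely many networks. The proof is in Appendix A.

**Proposition 3.1.** *Fix admissible parameters and a site. There are a finitely supported measure $\mu_1$, finitely supported measures $\omega_\xi$ on the site with mass at most $n^{-13}$, and a prior on $\xi$, with the following properties. All constants depend only on $k$.*

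1. *The measure $\mu_1$ consists of mass $w_R$ at points of norm $\lessapprox\varepsilon N^{2/k}(1+V)$ and mass $w_C$ at points of norm $\lessapprox\varepsilon(Q^{2/k}+V)$.*

2. *Let $\mu=\mu_0+\mu_1$ be a source, where $\mu_0\ge0$ and $\mu_0(|x|>\varepsilon\log n)\le n^{-10}$. Let $\omega_0$ be a countably supported measure on $\mathcal M_k$ with mass in $[1,2]$, at distance at least $1/\log n$ from the site. Draw $\xi$ from the prior, and let the target be the second marginal of $\pi^{\mu,\omega_0+\omega_\xi}$. Then every estimator satisfies*

$$
\mathbb P\Big(\mathrm{TV}(\hat{\mathsf P}_{[0,\tau]},\mathsf P^\star_{[0,\tau]})\ge \frac{JQ}{C\log n}\Big)\ge\frac14.
$$

The *trivial background* puts the remaining source mass at the origin and takes $\omega_0=\delta_{y_*}$, for a point $y_*$ far from the site.

## 4 Main results and proof sketch

**Theorem 4.1** (Sources with $p$ moments). *Fix $p\in[2,\infty)$, $\varepsilon$ and $\tau$, and let $\alpha=\min\{2p+k,4p\}/(2p+2k)$.*

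1. *For every $\mathcal M$ as in Section 2.3, every $\mu\in\mathcal U_p$ and every $\nu\in\mathcal P(\mathcal M)$,*
$$\mathbb E\,\mathrm{TV}^2(\tilde{\mathsf P}_{[0,\tau]},\mathsf P^\star_{[0,\tau]})\lessapprox n^{-\alpha}.$$
2. *Conversely, $\mathfrak R_n(\mathcal U_p,\mathcal M_k)\gtrapprox n^{-\alpha}$.*
3. *There is one source $\mu\in\mathcal U_p$ such that, for every sequence of estimators, there is one target $\nu\in\mathcal P(\mathcal M_k)$ at which the risk is $\gtrapprox n^{-\alpha}$ for infinitely many $n$.*

Part 3, applied to the Sinkhorn bridge with $p=2$ and $k\ge7$, contradicts (1).

**Theorem 4.2** (Bounded sources). *Let $K=\varepsilon^{-k/2}$ and*

$$
r_k(n,\varepsilon)=\begin{cases}\min\Big\{\sqrt{K/n},\ K^3/n\Big\},&k\ge4,\\[4pt] \min\Big\{\dfrac1{\varepsilon\sqrt n},\ \Big(\dfrac{K^{12-2k}}{n^4}\Big)^{1/(k+4)},\ \dfrac{K^3}n\Big\},&k\le3.\end{cases}
$$

*For every $\mathcal M$ as in Section 2.3, every $\mu\in\mathcal U_\infty$ and every $\nu\in\mathcal P(\mathcal M)$,*

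$$
\mathbb E\,\mathrm{TV}^2(\tilde{\mathsf P}_{[0,\tau]},\mathsf P^\star_{[0,\tau]})\ \lessapprox\ 1\wedge\Big(\frac{K}{(1-\tau)^{k/2}\,n}+r_k(n,\varepsilon)\Big)\ \lessapprox\ \mathfrak R_n(\mathcal U_\infty,\mathcal M_k).
$$

*The constants do not depend on $\varepsilon$ or $\tau$.*

### 4.1 Statistical analysis of the Sinkhorn bridge

Divide the source space into *shells*. Shell $0$ is $\{|x|\le1\}$, and shell $\ell\ge1$ is $\{2^{\ell-1}<|x|\le2^\ell\}$. Let $w_\ell$ be the $\mu$-mass of shell $\ell$, and put

$$
\sigma_\ell=2^\ell/\varepsilon,\qquad j_\ell=\lceil\log_4\sigma_\ell\rceil,\qquad L_\ell=(k+2)\log(n\sigma_\ell),\qquad K_\ell=(\sigma_\ell L_\ell)^{k/2}.
$$

The first step shows that an entropic plan consists essentially of a small number of nearly product pieces. This lemma and the next two propositions are proved in Appendix B.

**Lemma 4.3.** *There is a deterministic partition of $\mathbb R^d\times\mathcal M$ into rectangles, called cells, with $\Lambda(c,c)\lesssim1$. Each cell lies over one shell, and $\lesssim\sigma_\ell^k$ cells lie over shell $\ell$. Call such a cell heavy if $\pi(c)\ge e^{-L_\ell}$. Then shell $\ell$ has $\lesssim K_\ell$ heavy cells, and its other cells have total $\pi$-mass $\lesssim(n\sigma_\ell)^{-2}$.*

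Let $\pi_n$ be the entropic plan between $\mu$ and $\nu_n$. We compare both $\pi$ and $\pi_n$ with

$$
\pi^\circ=\gamma\cdot(\mu\otimes\nu_n).
$$

Almost surely, $\pi^\circ$ is a probability measure with second marginal $\nu_n$. For a fixed set $G$, the number $\pi^\circ(G)$ is an average of i.i.d. variables in $[0,1]$ with mean $\pi(G)$. Thus

$$
\|\pi^\circ(G)-\pi(G)\|_2\le\sqrt{\pi(G)/n},\qquad \|\pi^\circ(G)\|_2\lesssim\pi(G)+1/n. \tag{6}
$$

Our bounds use the quantities $e_\ell(N)=\min\{w_\ell,\sqrt{w_\ell N/n}\}+\sqrt{w_\ell/n}$ and

$$
\Delta=\frac1n+\sum_{\ell\ge0}L_\ell\,e_\ell(K_\ell),\qquad \Gamma(V)=\sum_{\ell\ge0}\sum_{j=0}^{j_\ell}\min\{V,\sigma_\ell4^{-j}\}\,e_\ell(2^{jk}).
$$

**Proposition 4.4.** *We have $\|\mathrm{TV}(\mathcal S\pi^\circ,\mathcal S\pi)\|_2\lesssim(1-\tau)^{-k/4}\Delta$.*

Next let $h=\log(d\pi_n/d\pi^\circ)$ and $\bar h=\min\{1,|h|\}$. Since $\mathrm{TV}(\pi_n,\pi^\circ)=\int(1-e^h)_+\,d\pi^\circ\le\int\bar h\,d\pi^\circ$, equation (3) gives

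$$
\|\mathrm{TV}(\tilde{\mathsf P}_{[0,\tau]},\mathsf P^\star_{[0,\tau]})\|_2\lesssim(1-\tau)^{-k/4}\Delta+\Big\|\int\bar h\,d\pi^\circ\Big\|_2. \tag{7}
$$

The following estimate replaces Pinsker's inequality. It is local, so different parts of the source can be treated differently.

**Proposition 4.5.** *Let $G$ be a deterministic union of $N$ cells. For every $\theta>0$,*

$$
\Big\|\int_G\bar h\,d\pi^\circ\Big\|_2\lesssim\min\Big\{N\Delta,\ \ \theta\Big(\pi(G)+\frac1n\Big)+\frac{\Delta+\Gamma(N\theta)}{\theta}\Big\}.
$$

### 4.2 Completing the upper bounds

*Proof of Theorem 4.1, part 1.* Put

$$
\alpha_0=\min\Big\{\frac12,\frac{2p}{2p+k}\Big\},\qquad R=n^{\alpha_0/(p+k)},\qquad\text{so that}\qquad n^{-\alpha_0}=R^{-p-k},\quad n^{-\alpha/2}=R^{-p-k/2}. \tag{8}
$$

We first claim that $\Delta+\Gamma(V)\lessapprox n^{-\alpha_0}$ for $V\le n^{C}$. Since $w_\ell\lesssim2^{-\ell p}$, interpolating between the two terms of the minimum gives

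$$
e_\ell(N)\lesssim2^{-\ell p(1-\alpha_0)}(N/n)^{\alpha_0}+2^{-\ell}n^{-1/2}.
$$

Moreover $p(1-\alpha_0)\ge\max\{1,k\alpha_0/2\}$. Hence $2^\ell4^{-j}e_\ell(2^{jk})\lesssim n^{-\alpha_0}$ for $0\le j\le j_\ell$. Indeed, both terms of the bound are log-linear in $j$, so it suffices to check $j=0$ and $j=\ell/2+O(1)$. In the same way, $e_\ell(K_\ell)\lesssim L_\ell^{k}\,n^{-\alpha_0}$. The shells with $2^\ell\le n^{C+1}$ contribute $O(\log^2n)$ such terms. The remaining shells contribute $\lessapprox1/n$, because $e_\ell(\cdot)\lesssim2^{-\ell}$. This proves the claim.

Now split the integral in (7) into three parts.

- There are $\lessapprox R^{k/2}$ heavy cells with $2^\ell\le R$. By the first bound of Proposition 4.5, they contribute $\lessapprox R^{k/2}n^{-\alpha_0}=R^{-p-k/2}$.
- There are polynomially many heavy cells with $R<2^\ell\le n$, of total mass $\lesssim R^{-p}$. By the second bound with $\theta=R^{-k/2}$, they also contribute $\lessapprox R^{-p-k/2}$.
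- All other cells have total mass $\lesssim n^{-2}$. By (6), they contribute $\lesssim1/n$.

The first term of (7) is $\lessapprox n^{-\alpha_0}\le R^{-p-k/2}$. The result follows from (8). ∎

*Proof of the upper bound in Theorem 4.2.* We may assume $K\le n$, since otherwise the stated bound is $1$. Only shell $0$ carries mass, so $K_0\lessapprox K$ and $\Delta\lessapprox\sqrt{K/n}$. The first term of (7) gives the term involving $\tau$. The cells that are not heavy contribute $\lesssim1/n$ to the second term.

Let $T$ be the contribution of the heavy cells. The first bound of Proposition 4.5 gives $T^2\lessapprox K^3/n$. For the second bound, note that

$$
\Gamma(V)\lesssim n^{-1/2}\sum_{j\le j_0}\min\{V,4^{-j}/\varepsilon\}\,2^{jk/2}. \tag{9}
$$

Thus $\Delta+\Gamma(V)\lessapprox\max\{\sqrt K,1/\varepsilon\}/\sqrt n$ for every $V$. Optimizing $\theta$ gives the same bound on $T^2$. The maximum is $\sqrt K$ for $k\ge4$ and $1/\varepsilon$ for $k\le3$.

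It remains to obtain the middle term when $k\le3$. Call that term $\theta^2$. It is characterized by

$$
\theta^2=(K\theta)^{1-k/4}\sqrt{K/n}. \tag{10}
$$

If $K\theta<1$, then $K^3/n=\theta^2(K\theta)^{k/2}\le\theta^2$, and we are done. Otherwise, use $\min\{V,t\}\le V^{1-k/4}t^{k/4}$ in (9) to get $\Gamma(V)\lessapprox V^{1-k/4}\sqrt{K/n}$. For $N\lessapprox K$ this yields $\Delta+\Gamma(N\theta)\lessapprox\theta^2$, and so $T\lessapprox\theta$. ∎

### 4.3 Completing the lower bounds

*Proof of Theorem 4.1, part 2.* With $\alpha_0$ and $R$ as in (8), take

$$
J=n^{-\alpha_0},\qquad Q=R^{k/2},\qquad w_C=R^{-p},\qquad (N,w_R)=\begin{cases}(1,\,1),&k\le2p,\\ (n^{1-\alpha_0},\,n^{-\alpha_0}),&k>2p.\end{cases}
$$

Then (4) holds, $V=1$ and $JQ=n^{-\alpha/2}$. Also $w_RN^{2p/k}=w_CQ^{2p/k}=1$.

Multiply $w_R,w_C,J$ by $(\log n)^{-C}$ with $C$ large. The parameters are now admissible, and part 1 of Proposition 3.1 gives

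$$
\int(1+|x|^p)\,d\mu_1\le1/\log n. \tag{11}
$$

Part 2 of that proposition, with the trivial background, finishes the proof. ∎

*Proof of Theorem 4.1, part 3.* We superpose networks and apply Fatou's lemma, a standard route to individual lower bounds (compare Antos and Lugosi, 1998).

On each sphere choose centers $o_1,o_2,\dots$ with $|o_i-o_j|\gtrsim2^{-i}$ for $i<j$, all far from a point $y_*$. At the $j$th pair of centers, place the network of part 2 for sample size $n_j$. Call its measures $\mu_1^{(j)}$ and $\omega^{(j)}_{\xi^j}$. Let $n_1$ be large, and let $n_j$ grow so fast that:

- site $j$ is at distance at least $1/\log n_j$ from $y_*$ and from every other site;
- for $i<j$, the measure $\mu_1^{(i)}$ is supported in $\{|x|\le\varepsilon\log n_j\}$;
- $\sum_{i>j}1/\log n_i\le n_j^{-10}$.

Let $\mu$ be $\sum_j\mu_1^{(j)}$, with the remaining mass placed at the origin. By (11), $\mu\in\mathcal U_p$. Draw the $\xi^j$ independently from their priors, and let $\nu$ be the second marginal of $\pi^{\mu,\omega}$, where $\omega=\delta_{y_*}+\sum_j\omega^{(j)}_{\xi^j}$.

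Given $(\xi^i)_{i\ne j}$, everything outside network $j$ is a valid background in Proposition 3.1. Let $P_j$ be the probability, given all the $\xi^i$, of the error event in that proposition at sample size $n_j$. Then $\mathbb EP_j\ge1/4$, so $\mathbb E\limsup_jP_j\ge1/4$. Some realization therefore has $P_j\ge1/5$ infinitely often. Its target $\nu$ has the required property. ∎

*Proof of the lower bound in Theorem 4.2.* It suffices to treat the two terms separately.

*The term involving $\tau$.* Take $\mu=\delta_0$. We must show that the risk is $\gtrapprox1\wedge(s^{-k}/n)$. A sphere contains $N=\min\{n,\lfloor (Cs\sqrt{\log n})^{-k}\rfloor\}$ points at mutual distance at least $10s\sqrt{\log n}$.

Suppose $N\ge2$, and consider targets on these points. The point nearest to $Z$ equals $X_1$ except with probability at most $n^{-10}$. An estimator of the bridge thus yields an estimator of a distribution on $N$ points. For that problem, the minimax squared total variation risk is $\gtrsim N/n$ (see Han, Jiao and Weissman, 2015).

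If $N<2$, then $s^{-k}\lessapprox1$. Use two atoms at distance $\sqrt2$ with masses $\frac12\pm\frac1{4\sqrt n}$. Since $s\le1$, exchanging the masses changes the law of $Z$ by $\gtrsim n^{-1/2}$ in total variation. Le Cam's two-point bound gives risk $\gtrsim1/n$.

*The term $r_k$.* Put $\sigma=1/(\varepsilon\log^Cn)$ and $K'=\sigma^{k/2}$, with $C$ large. If $K'<1$ or $K'>n$, the first term already dominates $1\wedge r_k$ up to logarithms. So assume $1\le K'\le n$.

Take $w_R=w_C=1$ and $J=\sqrt{N/n}$, and halve all three at the end. We choose $N,Q\in[1,K']$ such that

$$
JQ\le1,\qquad N^{2/k}(1+V)\le2\sigma,\qquad Q^{2/k}+V\le2\sigma,\qquad\text{where }V=JQ^2.
$$

These conditions make the halved parameters admissible and put $\mu_1$ in the unit ball.

- If $n\ge K'^5$, take $N=Q=K'$. Then $V\le1$ and $(JQ)^2=K'^3/n$.
- If $n<K'^5$ and $k\ge4$, take $N=K'$ and $Q=(n/K')^{1/4}$. Then $V=1$ and $(JQ)^2=\sqrt{K'/n}$.
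- If $n<K'^5$ and $k\le3$, take $N=(\sigma/V)^{k/2}$ and $Q=V^{1/2+k/8}(n/K')^{1/4}$ for a parameter $V\ge1$. Then $JQ^2=V$ and $(JQ)^2=V^{1-k/4}\sqrt{K'/n}$. Increase $V$ from $1$ until one of $V\le\sigma$, $Q\le K'$, $JQ\le1$ becomes an equality. In the first case $(JQ)^2=\sigma/\sqrt n$. In the second, $\theta=JQ$ solves (10) with $K'$ in place of $K$. In the third, $JQ=1$.

In every case $(JQ)^2\ge1\wedge r_k(n,1/\sigma)\gtrapprox1\wedge r_k(n,\varepsilon)$. Apply Proposition 3.1 with the trivial background. ∎

## 5 Conclusion

In the worst case over targets on $k$-dimensional manifolds, no estimator improves on the Sinkhorn bridge by more than logarithmic factors. Its true rate differs from (1) in both directions: it depends more mildly on $\varepsilon$ and $\tau$, and it deteriorates with the tails of the source. Three questions remain.

**Particular manifolds.** The construction uses two separated curved pieces to realize edges between arbitrary nodes. We do not know whether the same rates are sharp on a flat cube.

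**Particular sources.** The hard sources are atomic and built for the purpose. A given source, such as a Student distribution, may allow a faster rate.

**Logarithms and discretization.** We have not optimized the powers of $\log n$, so the borderline case $k=6$ of (1) is settled only up to such factors. Our upper bounds concern the continuous-time estimator and do not include the error of simulating it.

## A Proofs for Section 3

*Proof of Proposition 3.1.*

**Placing the nodes.** Each cap contains three copies of $[0,1]^k$ at mutual distance $\gtrsim1/\log n$, embedded by maps that shrink distances by a factor of at most $C\log n$.

In the first cap, use one copy for $z_0$, one for $z_{Q'}$, and one for the other even chain nodes. In the second cap, use one copy for the odd chain nodes and one for the rectifier nodes. Put the rectifier nodes on a grid, and put each interior node $z_i$ at the point $u_i$ of Lemma C.2. These positions do not depend on $\xi$, and every edge has one endpoint on each sphere.

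Let $T=N^{2/k}(1+V)$ for a rectifier edge and $T=Q^{2/k}+V$ for a chain edge. If $y$ is an endpoint of the edge and $z\ne y$ is a node on the same sphere, then

$$
1+|v_y-v_z|\lessapprox T\,|y-z|^2. \tag{12}
$$

For nodes in different copies, this holds because $\bar v\lessapprox1+V\le T$. For two rectifier nodes, it follows from $|y-z|\gtrapprox N^{-1/k}$. For two interior chain nodes, it follows from Lemma C.2.

**Placing the edges.** Set $B=\bar v+15\log n$ and $\omega_\xi=\sum_ye^{v_y-B}\delta_y$. There are at most $n^2$ nodes, so $\omega_\xi$ has mass at most $n^{-13}$.

Represent an edge $(y,y')$ with bias $b'\in\{0,b\}$ by the source point

$$
x=\varepsilon\big(t\,y+(t+b')\,y'\big),\qquad t=T\log^Cn.
$$

Distinct edges give distinct points. Give each point the mass of its edge. This defines $\mu_1$ and proves part 1.

Since $y\perp y'$, the odds of $y'$ against $y$ given $x$ are $\exp(v_{y'}-v_y+b')$, as in the network. For any $z$ on the sphere of $y$,

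$$
\langle x,z-y\rangle/\varepsilon=-t\,|z-y|^2/2.
$$

The same holds for $y'$ with $t+b'$ in place of $t$.

Take $C$ large. By (12), each other node is at most $n^{-13}$ times as likely as the endpoint on its sphere. The support of $\omega_0$ has conditional probability at most $2\exp(B+\bar v-t/(2\log^2n))\le n^{-13}$. In the other direction, a source point with $|x|\le\varepsilon\log n$ sends at most the fraction $e^{2|x|/\varepsilon}n^{-13}\le n^{-11}$ to the site. Writing $\pi^{\rm id}_\xi$ for the ideal plan, we conclude that

$$
\big\|\pi^{\mu,\omega_0+\omega_\xi}-\pi^{\mu_0,\omega_0}-\pi^{\rm id}_\xi\big\|_1\lesssim n^{-10}. \tag{13}
$$

**The bridge reveals $\bar\xi$.** Let $E$ be the event that, for some $i$, the initial point $X_0$ represents the chain edge $(z_{i-1},z_i)$ and $Z$ is closer to $z_i$ than to $z_{i-1}$. This event depends only on the path up to time $\tau$.

We have $|z_i-z_{i-1}|=\sqrt2$. So in the ideal plan, $E$ has conditional probability $\frac12+\chi\theta$ on each chain edge, where $\chi=\mathbb P(|\mathcal N(0,1)|<1/(\sqrt2s))\ge1/2$. By (13),

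$$
\mathsf P^\star(E)=C_*+\chi\,Q'J\,\bar\xi/8+O(n^{-10}), \tag{14}
$$

where $C_*$ does not depend on $\xi$.

**The sample does not reveal $\bar\xi$.** Let $L$ be the least even integer that is at least $10\log n$, and take $\varpi_0,\varpi_1$ from Lemma C.3. The prior draws a fair bit $\iota$ and then draws $\xi_1,\dots,\xi_{N'}$ i.i.d. from $\varpi_\iota$.

By (13), replacing the target by the second marginal of $\pi^{\mu_0,\omega_0}+\pi_\xi^{\rm id}$ changes the law of the sample by $O(n^{-9})$. Make this replacement. Condition on the sample with the signs of the rectifier nodes erased. By (5), the law of this erased sample does not depend on $\xi$.

Suppose pair $i$ receives $n_i$ observations. Given $\iota$, the signs in different pairs are independent. The signs $\eta_1,\dots,\eta_{n_i}$ in pair $i$ have density $\int\prod_a(1+\beta u\eta_a)\,\varpi_\iota(du)$ with respect to uniform signs. By Parseval's identity, the total variation distance between the cases $\iota=0$ and $\iota=1$ is at most

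$$
\Big(\sum_{j>L}\binom{n_i}{j}\beta^{2j}\Big)^{1/2}.
$$

Now $\mathbb E\binom{n_i}j\le(2nm)^j$, and $2nm\beta^2=nJ^2/(8N'w_R)\le1/8$ by (4). Summing over pairs, the two laws of the sample are within $N'8^{-L/2}+O(n^{-9})=o(1)$ of each other. Every test for $\iota$ therefore errs with probability at least $\frac12-o(1)$.

**Conclusion.** The two conditional means of $\bar\xi$ differ by some $g\gtrsim1/\log n$, and its conditional variance is at most $1/N'\le\log^{-3}n$. So $\bar\xi$ is within $g/4$ of its conditional mean with probability $1-o(1)$.

Suppose an estimator has total variation error below $JQ/(C\log n)$, with $C$ large. By (14) and $JQ\ge1/n$, the number $\hat{\mathsf P}(E)$ then determines $\bar\xi$ to within $g/8$, and so identifies $\iota$ on the event above. Hence the error is at least $JQ/(C\log n)$ with probability $\frac12-o(1)\ge\frac14$. ∎

## B Proofs for Section 4

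### B.1 The cells

*Proof of Lemma 4.3.* Partition $\mathcal M$ into finitely many Borel pieces, each contained in the image of one chart. A *block* is the product of a shell and a piece. Fix a block, with shell $\ell$ and chart $F$. Put $q=2^{j_\ell}$, so that $\sigma_\ell\le q^2<4\sigma_\ell$.

Divide $[0,1]^k$ and $[-1,1]^k$ into cubes of side $1/q$. For $(x,y)$ in the block, write $y=F(u)$, and let $u_c$ be the center of the cube containing $u$. Put $\tilde x=2^{-\ell}x$ and $\zeta=DF(u_c)^\top\tilde x\in[-1,1]^k$, and let $\zeta_c$ be the center of the cube containing $\zeta$. A cell is the set of points with a given pair $(u_c,\zeta_c)$. Cells are rectangles, and the block has $\lesssim q^{2k}$ of them.

Let $(x,y)\in c$ and $(x',y')\in c'$ lie in the same block. Taylor expansion at $u_c$ gives

$$
\big|\langle\tilde x,y-y'\rangle-\langle\zeta,u-u'\rangle\big|\le\tfrac12|u-u_c|^2+\tfrac12|u'-u_c|^2\le|u-u'|^2+Cq^{-2}.
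$$

Combine this with the symmetric estimate and set $z=\zeta+3u$. Then

$$
\begin{aligned}
\langle\tilde x-\tilde x',y-y'\rangle&\le\langle z-z',u-u'\rangle-|u-u'|^2+Cq^{-2}\\
&\le\tfrac12|z-z'|^2-\tfrac12|u-u'|^2+Cq^{-2}.
\end{aligned}
$$

With $z_c=\zeta_c+3u_c\in[-1,4]^k$, it follows that

$$
\Lambda(c,c')\le\sigma_\ell\big(|z_c-z_{c'}|^2-\tfrac14|u_c-u_{c'}|^2\big)+C. \tag{15}
$$

In particular $\Lambda(c,c)\le C$.

Integrating (2) gives $\pi(c)\pi(c')\le e^{\Lambda(c,c')}$. So two heavy cells in the block with $z_c=z_{c'}$ satisfy $|u_c-u_{c'}|^2\lesssim L_\ell/\sigma_\ell$. The point $z_c$ takes $\lesssim q^k$ values, and $(z_c,u_c)$ determines the cell. There are therefore $\lesssim q^kL_\ell^{k/2}\lesssim K_\ell$ heavy cells. The other cells have total mass $\lesssim\sigma_\ell^ke^{-L_\ell}\le(n\sigma_\ell)^{-2}$. ∎

For a rectangle $c=A\times B$, define

$$
a_c(x)=\int_B\gamma(x,y)\,\nu(dy),\qquad b_c(y)=\int_A\gamma(x,y)\,\mu(dx).
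$$

Then $b_c\le1$ almost everywhere, and $\int_Aa_c\,d\mu=\int_Bb_c\,d\nu=\pi(c)$.

Suppose $c$ is contained in a cell. Exchanging $y$ and $y'$ shows that the exponent in (2) is bounded in absolute value on $c\times c$. Integrating (2) over $(x',y')\in c$ gives

$$
e^{-C}a_c(x)b_c(y)\le\gamma(x,y)\,\pi(c)\le e^{C}a_c(x)b_c(y)\qquad\text{on }c. \tag{16}
$$

The same calculation applies with $\nu_n$ in place of $\nu$. So $\pi^\circ$ conditioned on a cell is within a constant factor of the product of its marginals.

### B.2 Sampling fluctuations

We use the following summation rule. Let $G_1,\dots,G_N$ be disjoint deterministic sets over shell $\ell$. Suppose that $0\le T_i\le(\pi+\pi^\circ)(G_i)$ and $\|T_i\|_2\lesssim\sqrt{\pi(G_i)/n}$. Then

$$
\Big\|\sum_iT_i\Big\|_2\lesssim e_\ell(N). \tag{17}
$$

Indeed, the Cauchy–Schwarz inequality gives the bound $C\sqrt{w_\ell N/n}$, and (6) gives the bound $2w_\ell+\sqrt{w_\ell/n}$.

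*Proof of Proposition 4.4.* Let $c=A\times B$ be contained in a cell, with $\pi(c)>0$ and $\operatorname{diam}B\le s$. Let $\phi_s$ be the density of $\mathcal N(0,s^2I)$.

The density of $\mathcal S(\pi^\circ|_c)$ with respect to $\mu\otimes\mathrm{Leb}$, at $(x,z)\in A\times\mathbb R^d$, is the average of the i.i.d. variables $\gamma(x,Y_j)1_B(Y_j)\phi_s(z-Y_j)$. Its mean is the density of $\mathcal S(\pi|_c)$. By (16) and $b_c\le1$, its standard deviation is

$$
\lesssim\frac{a_c(x)}{\pi(c)\sqrt n}\Big(\int_Bb_c(y)\,\phi_s(z-y)^2\,\nu(dy)\Big)^{1/2}.
$$

Fix $y_0\in B$. By the Cauchy–Schwarz inequality with weight $\phi_s(z-y_0)$, the integral of the last factor over $z$ is at most

$$
\Big(\int_Bb_c(y)\,e^{|y-y_0|^2/s^2}\,\nu(dy)\Big)^{1/2}\le\sqrt{e\,\pi(c)}.
$$

Minkowski's integral inequality now gives

$$
\Big\|\,\|\mathcal S(\pi^\circ|_c)-\mathcal S(\pi|_c)\|_1\Big\|_2\lesssim\sqrt{\pi(c)/n}. \tag{18}
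$$

The cubes defining a cell have side at most $\sqrt\varepsilon$. So each cell splits into $\lesssim(1-\tau)^{-k/2}$ rectangles to which (18) applies. By (17), the heavy cells over shell $\ell$ contribute $\lesssim(1-\tau)^{-k/4}e_\ell(K_\ell)$. The other cells have total mass $\lesssim\min\{w_\ell,1/n\}$, so by (6) they contribute $\lesssim\sqrt{w_\ell/n}$. Sum over $\ell$. ∎

For a cell $c$, let $\mu_c$ and $\mu_c^\circ$ be the first marginals of $\pi|_c$ and $\pi^\circ|_c$. Put $D_c=\|\mu_c-\mu_c^\circ\|_1$ and $D=\sum_cD_c$. The proof of (18), with the variable $z$ omitted, gives $\|D_c\|_2\lesssim\sqrt{\pi(c)/n}$ with no condition on the diameter. Summing as above, and writing $\ell(c)$ for the shell of $c$, we get

$$
\|D\|_2\le\Big\|\sum_cL_{\ell(c)}D_c\Big\|_2\lesssim\Delta. \tag{19}
$$

### B.3 An energy bound

By Section 2.1, $h(x,y)=f(x)-g(y)$ for some functions $f$ and $g$. For a nondecreasing function $H$, put

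$$
h_H(x,y)=H(f(x))-H(g(y)).
$$

Then $h_H(e^h-1)\ge\frac12|h_H|\,\bar h$ everywhere, since $h_H$ and $h$ never have opposite signs.

**Lemma B.1.** *For every $V>0$ there is a random variable $\mathcal E(V)$, with $\|\mathcal E(V)\|_2\lesssim\Delta+\Gamma(V)$, such that*

$$
\int\bar h\,\min\{1,|h_H|\}\,d\pi^\circ\le\mathcal E(V)
$$

*simultaneously for all nondecreasing 1-Lipschitz $H$ with $\sup H-\inf H\le V$.*

*Proof.* **Repairing the first marginal.** For each cell, let $\mu_c^+=(\mu_c-\mu_c^\circ)_+$, and let $m_c^+$ be its mass. Multiply $\pi^\circ|_c$ by a function of $x$ to obtain a measure $\pi_c^-\le\pi^\circ|_c$ with first marginal $(\mu_c^\circ-\mu_c)_+$. Let $\nu_c^-$ be its second marginal and $m_c^-$ its mass. Then

$$
m_c^++m_c^-=D_c,\qquad m_c^+-m_c^-=(\pi-\pi^\circ)(c).
$$

Let $(\kappa_{cc'})$ be a coupling of the weights $(m_c^+)$ and $(m_{c'}^-)$, to be chosen below. Set

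$$
\pi^-=\sum_c\pi_c^-,\qquad \pi^+=\sum_{c,c'}\kappa_{cc'}P_{cc'},\qquad P_{cc'}=\frac{\mu_c^+\otimes\nu_{c'}^-}{m_c^+\,m_{c'}^-}.
$$

Both $\pi^+$ and $\pi^-$ have mass $D/2$, and $\pi^\circ-\pi^-+\pi^+$ couples $\mu$ and $\nu_n$. The bounded function $h_H$ has the same integral under this coupling as under $\pi_n=e^h\pi^\circ$. Also $h_He^h\ge-1$, because $|h_H|\le|h|$. Therefore

$$
\int h_H(e^h-1)\,d(\pi^\circ-\pi^-)=\int h_H\,d\pi^+-\int h_He^h\,d\pi^-\le\int h_H\,d\pi^++\frac D2.
$$

The integrand in the lemma is at most $1$ and at most $2h_H(e^h-1)$. It follows that

$$
\int\bar h\,\min\{1,|h_H|\}\,d\pi^\circ\le2\int h_H\,d\pi^++2D. \tag{20}
$$

**The cost of one pair of cells.** Let $c=A\times B$ and $c'=A'\times B'$. For $x\in A$ and $y'\in B'$, integrate (2) over $y\in B$ and $x'\in A'$. This gives $a_c(x)b_{c'}(y')\le e^{\Lambda(c,c')}\gamma(x,y')$, and hence

$$
\mu_c^+\otimes\nu_{c'}^-\le e^{\Lambda(c,c')}\,\pi^\circ.
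$$

Since $\int e^hd\pi^\circ=1$, Jensen's inequality yields

$$
\int h_+\,dP_{cc'}\le\log\Big(1+\frac{e^{\Lambda(c,c')}}{m_c^+m_{c'}^-}\Big).
$$

Together with $h_H\le\min\{V,h_+\}$, this gives

$$
\int h_H\,dP_{cc'}\le\min\{V,\Lambda(c,c')_+\}+1+\log\frac1{m_c^+}+\log\frac1{m_{c'}^-}.
$$

Sum against $\kappa$, using $t\log(1/t)\le tL+e^{-L}$ with $L=L_{\ell(c)}$ and $\sum_ce^{-L_{\ell(c)}}\lesssim n^{-2}$. We obtain

$$
\int h_H\,d\pi^+\le\sum_{c,c'}\kappa_{cc'}\min\{V,\Lambda(c,c')_+\}+2\sum_cL_{\ell(c)}D_c+Cn^{-2}. \tag{21}
$$

**Choosing $\kappa$.** Consider a block over shell $\ell$. For $0\le j\le j_\ell$, group its cells according to the dyadic subcube of $[-1,4]^k$, of side $5\cdot2^{-j}$, that contains $z_c$. By (15), two cells in one group of level $j$ satisfy $\Lambda(c,c')\lesssim\sigma_\ell4^{-j}$.

Match as much mass as possible within each group of level $j_\ell$, then within each group of level $j_\ell-1$, and so on. Finally, match what remains across blocks. After a group $G$ has been processed, its unmatched mass is $|(\pi-\pi^\circ)(G)|$.

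The matches at the finest level cost $\lesssim D$ in total. Mass left over at level $j\ge1$ and matched at level $j-1$ costs $\lesssim\min\{V,\sigma_\ell4^{-j}\}$ per unit. Across blocks we use $\Lambda(c,c')\le2\sigma_{\ell(c)}+2\sigma_{\ell(c')}$, and charge the cost to the two groups of level $0$. So the first sum in (21) is

$$
\lesssim D+\sum_\ell\sum_{j=0}^{j_\ell}\min\{V,\sigma_\ell4^{-j}\}\sum_{G}|(\pi-\pi^\circ)(G)|,
$$

where $G$ runs over the $\lesssim2^{jk}$ groups of level $j$ over shell $\ell$.

None of these bounds depends on $H$. Combining them with (20) and (21) defines $\mathcal E(V)$, and (17) and (19) bound its norm. ∎

### B.4 The cut argument

*Proof of Proposition 4.5.* For $t\in\mathbb R$, let $I_t$ be the set of $(x,y)$ such that $t$ lies in the closed interval between $f(x)$ and $g(y)$. On a cell, $\pi^\circ$ is within a constant factor of a product measure. So Lemma C.1 gives two random levels $t_c,t_c'$ for each cell such that

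$$
\int_c\bar h\,d\pi^\circ\lesssim\int_{c\cap I_{t_c}}\bar h\,d\pi^\circ+\int_{c\cap I_{t'_c}}\bar h\,d\pi^\circ. \tag{22}
$$

For the first bound, take $H=\operatorname{sign}(\cdot-t)$, with $\operatorname{sign}(0)=0$. Then $|h_H|\ge1$ on $I_t\cap\{h\ne0\}$. The measures $\pi_n$ and $\pi^\circ$ have the same second marginal, so

$$
\frac12\int_{I_t}\bar h\,d\pi^\circ\le\int h_H\,d(\pi_n-\pi^\circ)=\sum_c\int H(f)\,d(\mu_c-\mu_c^\circ)\le D.
$$

This holds for every $t$. By (22), each cell contributes $\lesssim D$, and (19) gives the bound $N\Delta$.

The second bound follows from (6) when $\theta>1$, so let $\theta\le1$. Let $H$ have slope $1$ within distance $\theta$ of the at most $2N$ levels attached to the cells of $G$, and slope $0$ elsewhere. Its oscillation is at most $4N\theta$.

If $t$ is one of these levels, then $|h_H|\ge\min\{|h|,\theta\}$ on $I_t$. Considering the cases $|h|\le\theta$ and $|h|>\theta$ separately, we find

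$$
\bar h\le\theta+\theta^{-1}\,\bar h\,\min\{1,|h_H|\}\qquad\text{on }I_t.
$$

Insert this into (22), sum over the cells of $G$, and apply Lemma B.1:

$$
\int_G\bar h\,d\pi^\circ\lesssim\theta\,\pi^\circ(G)+\theta^{-1}\mathcal E(4N\theta).
$$

Taking norms, and using (6) and $\Gamma(4V)\le4\Gamma(V)$, finishes the proof. ∎

## C Technical lemmas

**Lemma C.1.** *Let $U$ and $W$ be independent real random variables with medians $t$ and $t'$. Put $\rho(a,b)=\min\{1,|a-b|\}$, and let $M(a)$ be the expectation of $\rho(U,W)$ restricted to the event that $a$ lies in the closed interval between $U$ and $W$. Then $\mathbb E\rho(U,W)\le6M(t)+2M(t')$.*

*Proof.* Given $W$, the point $t$ lies between $U$ and $W$ with probability at least $1/2$, and in that case $\rho(U,W)\ge\rho(t,W)$. Hence $\mathbb E\rho(t,W)\le2M(t)$. By symmetry, $\mathbb E\rho(U,t')\le2M(t')$.

With probability at least $1/2$, the point $t'$ lies between $t$ and $W$. So $\rho(t,t')\le2\,\mathbb E\rho(t,W)\le4M(t)$. Now apply the triangle inequality along $U,t',t,W$. ∎

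**Lemma C.2.** *For every integer $Q'\ge2$ there are points $u_i\in[0,1]^k$, $0\le i<Q'$, such that for all $\lambda\in[0,3/2]$ and $i\ne j$,*

$$
1+\lambda|i-j|\lesssim(\log Q')^2\,\big(Q'^{2/k}+\lambda Q'\big)\,|u_i-u_j|^2.
$$

*Proof.* Let $l$ be the least integer with $2^{kl}\ge Q'$, and put $r=\frac12(1-\frac1{2l})$. Write $i$ in base $2^k$ with digits $d_1(i),\dots,d_l(i)$, most significant first. Regard each digit as a vector in $\{0,1\}^k$, and set

$$
u_i=(1-r)\sum_{t=1}^lr^{t-1}d_t(i).
$$

Suppose $i$ and $j$ first differ at digit $t$. Then

$$
|u_i-u_j|\ge(1-r)r^{t-1}-r^t=\frac{r^{t-1}}{2l}\ge\frac{2^{-t}}{2l}.
$$

On the other hand $|i-j|\le2^{k(l-t+1)}$, so

$$
1+\lambda|i-j|\lesssim4^{-t}\big(4^l+\lambda\max\{4^l,2^{kl}\}\big)\lesssim4^{-t}\big(Q'^{2/k}+\lambda Q'\big).
$$

The two displays give the claim. ∎

**Lemma C.3** (Cai and Low, 2011, Lemma 1, with Bernstein's bound on polynomial approximation of $|u|$). *There is an absolute constant $c_0>0$ with the following property. For every positive even integer $L$, there are probability measures $\varpi_0,\varpi_1$ on $[-1,1]$ whose moments of orders $1,\dots,L$ agree and which satisfy*

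$$
\int|u|\,\varpi_1(du)-\int|u|\,\varpi_0(du)\ge c_0/L.
$$
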